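# Mathematical programs with geometric constraints in Banach spaces: classification of sequential enhanced Fritz John conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An enhanced Fritz John condition relates the multiplier to the direction in which the constraints are violated along a sequence of better points. We classify these relations for Lipschitzian programs with a Banach domain, a finite dimensional image space and arbitrary closed constraint sets. We consider closed conditions on the two limiting directions, imposed along a sequence that is approximately stationary in terms of the approximate subdifferential. Such a relation can be imposed in all problems if and only if it contains, up to an arbitrarily small error, the normalized subdifferential graph of a positively homogeneous penalty function. The same relations are exactly those whose exclusion for abnormal multipliers always gives the KKT condition, and exactly those whose exclusion always gives a local error bound. The proof rests on a theorem of the alternative. It yields a constraint qualification that is strictly weaker than quasinormality in any basis, and is the weakest condition that guarantees an error bound by excluding pairs of directions. We also determine when the weak sign rule can be imposed in several bases at once. For systems of equations and the Clarke subdifferential, we obtain error bounds from further relations that do not come from penalty functions.

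**Key Words.** enhanced Fritz John condition, quasinormality, approximate subdifferential, theorem of the alternative, error bound, penalty function.

**2020 Mathematics Subject Classification.** 49J52, 49J53, 90C30, 90C46.

## 1 Introduction

Throughout, $\mathbb X$ is a Banach space and $\mathbb Y$ is a finite dimensional Euclidean space. We consider the mathematical program with geometric constraints

$$\text{(MPGC)}\qquad \min_{x\in\Omega} f(x)\quad\text{s.t.}\quad F(x)\in\Lambda .$$

The sets $\Omega\subset\mathbb X$ and $\Lambda\subset\mathbb Y$ are closed, and $f:\mathbb X\to\mathbb R$ and $F:\mathbb X\to\mathbb Y$ are Lipschitzian near a feasible point $x^*$.

Hestenes [9] and Bertsekas and Ozdaglar [5] showed that the Fritz John (FJ) multipliers of a nonlinear program can be chosen to have the signs of nearby constraint violations. Guo, Ye and Zhang [8] extended this to (MPGC). For an orthogonal basis $\{e_i\}$, they found an FJ multiplier $\eta$ and points $(x^k,y^k)\in\Omega\times\Lambda$ whose residuals $u^k=F(x^k)-y^k$ satisfy

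$$\langle\eta,e_i\rangle\ne0\ \Longrightarrow\ \langle\eta,e_i\rangle\langle u^k,e_i\rangle>0. \tag{1.1}$$

Quasinormality means that no nonzero abnormal multiplier satisfies (1.1). They proved that it implies the Karush–Kuhn–Tucker (KKT) condition and a local error bound, and noted that their result depends on the basis.

Several variants of (1.1) are now known:

- the directional conditions of Bai, Ye and Zhang [2], studied in Asplund spaces by Mao and Ye [14];
- the blockwise conditions of Benko, Červinka and Hoheisel [3];
- the relaxed quasinormality of Andreani, Haeser, Schuverdt and Secchin [1].

In each of them, the sign relation follows from requiring residual and multiplier to become parallel. An alignment condition of this kind already appears in Gfrerer [7].

This leaves open which relations can replace (1.1), and how far quasinormality can be weakened by changing the relation. We answer both questions. Call a closed set of pairs (residual direction, multiplier direction) a *rule*. Every positively homogeneous penalty function, convex or not, supplies a rule that can always be imposed. Our main result, Theorem 6.1, says that up to limits and enlargement there are no others. It also shows that a rule which yields a constraint qualification for all problems automatically yields an error bound.

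The key is Theorem 3.1. A compact set of pairs either avoids the rule of some penalty function or contains all normal pairs of a closed set that misses the origin. Its proof adapts Perron's method [11] and the vanishing discount argument of Lions, Papanicolaou and Varadhan [13]. The statement is similar in spirit to the alternative of Krasovskii and Subbotin [12] for differential games.

Two restrictions should be kept in mind. First, we require approximate stationarity along the sequence. The proof in [8] produces this property, in formula (3.10), but its theorem keeps only the limit. The requirement is used in the necessity part of the FJ classification; for error bounds it can be dropped (Remark 6.1). Second, "strongest" and "weakest" refer to conditions on pairs of directions. Conditions that use more information, such as nearest points or higher derivatives, are not classified.

Section 2 collects background material and section 3 proves the alternative. Sections 4 and 5 treat the enhanced FJ condition and error bounds. Section 6 contains the classification and its application to bases. Section 7 concerns the Clarke subdifferential.

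## 2 Preliminaries

We write $\mathcal X$ for the feasible set, $|\cdot|$ for the norm of $\mathbb Y$, $S$ for its unit sphere, and $\hat u=u/|u|$. The product $S\times S$ carries the maximum metric.

In finite dimensions, $\partial$ and $N$ denote the limiting subdifferential and normal cone. We use the following facts from [16, Chapters 4 and 6].

- Limiting normals are limits of proximal normals.
- If $\nu\neq0$ is a proximal normal to $C$ at $u$, then $u$ is the only point of $C$ nearest to $u+r\hat\nu$ for small $r>0$.
- The gradient of a $C^2$ function at a local maximizer over $C$ is a proximal normal to $C$.
- Closed sets $K_j$ converge to $K$ when their distance functions converge pointwise. A sequence of closed sets that meet a fixed ball has a convergent subsequence.

For Lipschitzian functions on $\mathbb X$, $\partial^a$ is Ioffe's approximate subdifferential [10], and $\tilde N^g_\Omega(x)=\bigcup_{\lambda>0}\lambda\,\partial^a\mathrm{dist}_\Omega(x)$. In finite dimensions these equal $\partial$ and $N_\Omega$. As recalled in [8, section 2], $\partial^a\varphi$ is bounded by the Lipschitz constant, has a norm-to-weak* closed graph, and contains $0$ at local minimizers. It satisfies the sum rule and the chain rule

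$$\partial^a(\psi\circ F)(x)\subset\bigcup_{\xi\in\partial\psi(F(x))}\partial^a\langle\xi,F\rangle(x).$$

We also use two variational principles.

- *Exact penalization* [6, Proposition 2.4.3]. A local minimizer on $\Omega$ of an $\ell$-Lipschitzian function $\varphi$ is a local minimizer of $\varphi+\ell'\,\mathrm{dist}_\Omega$ for $\ell'\ge\ell$.
- *Ekeland's principle.* Let $\Phi\ge0$ be continuous on a closed set $C\subset\mathbb X$, let $\tilde x\in C$ and $\epsilon>0$. Then some $x\in C$ minimizes $\Phi+\epsilon\|\cdot-x\|$ on $C$ and satisfies $\Phi(x)+\epsilon\|x-\tilde x\|\le\Phi(\tilde x)$.

**Definition 2.1** (a) A *gauge* is a Lipschitzian, positively homogeneous function $P:\mathbb Y\to\mathbb R$ with $P(u)>0$ for $u\neq0$. It need not be convex. Set

$$\mathcal G(P)=\{(\theta,\hat\xi)\mid\theta\in S,\ \xi\in\partial P(\theta)\}.$$

The gauge is *upper regular* if $P(u+h)\le P(u)+\langle\xi,h\rangle+o(|h|)$ for all $u\ne0$ and $\xi\in\partial P(u)$.

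(b) An *obstacle* is a nonempty closed set $K\subset\mathbb Y$ with $0\notin K$. Set

$$\Gamma(K)=\mathrm{cl}\,\{(\hat u,-\hat\nu)\mid u\in K,\ 0\ne\nu\in N_K(u)\}.$$

Homogeneity gives $\partial P(u)=\partial P(\hat u)$ and $\langle\xi,\theta\rangle=P(\theta)$ for $\xi\in\partial P(\theta)$. Hence $|\xi|\ge\min_SP>0$, and $\mathcal G(P)$ is compact. Using only proximal normals does not change $\Gamma(K)$.

Let $L$ be a Lipschitz constant of $f$ and $F$ near $x^*$, and fix any $\kappa>L$. When only the constraints matter we take $f=0$.

**Definition 2.2** A *multiplier sequence* consists of $x^k\in\Omega\setminus\mathcal X$, $y^k\in\Lambda$, $r_k\ge0$ and $\eta^k\in N_\Lambda(y^k)\cap S$ such that $(x^k,y^k)\to(x^*,F(x^*))$ and

$$\mathrm{dist}\Big(0,\ r_k\partial^af(x^k)+\partial^a\langle\eta^k,F\rangle(x^k)+(1+r_k)\kappa\,\partial^a\mathrm{dist}_\Omega(x^k)\Big)\to0. \tag{2.1}$$

Its residuals are $u^k=F(x^k)-y^k$.

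(a) The set $\mathcal F$ of *FJ pairs* consists of the limits of $(\hat u^k,\eta^k)$ along multiplier sequences with $f(x^k)<f(x^*)$.

(b) The set $\mathcal A$ of *abnormal pairs* consists of the limits along multiplier sequences with $r_k=0$ and $|u^k|=o(\|x^k-x^*\|)$.

Both sets are compact, by a diagonal argument. Weak* compactness and the closedness of $\partial^a$ show that every cluster point $(r,\eta^*)$ of $(r_k,\eta^k)/(1+r_k)$ is a nonzero solution of the FJ system

$$0\in r\,\partial^af(x^*)+\partial^a\langle\eta^*,F\rangle(x^*)+\tilde N^g_\Omega(x^*),\qquad\eta^*\in N_\Lambda(F(x^*)). \tag{2.2}$$

The KKT condition is (2.2) with $r=1$. The *local error bound* holds if, for some $c>0$, we have $\mathrm{dist}_{\mathcal X}(x)\le c\,\mathrm{dist}_\Lambda(F(x))$ for all $x\in\Omega$ near $x^*$.

**Lemma 2.1** *Let $K_j\to K$, and let $\nu$ be a unit proximal normal to $K$ at $u$. Then $(u,\nu)=\lim(u_j,\nu_j)$, where $\nu_j$ is a unit proximal normal to $K_j$ at $u_j$.*

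**Proof.** Choose $p=u+r\nu$ whose only nearest point in $K$ is $u$. Let $u_j$ be a point of $K_j$ nearest to $p$. The sequence $\{u_j\}$ is bounded, and its cluster points are points of $K$ nearest to $p$. So $u_j\to u$, and we take $\nu_j=(p-u_j)/|p-u_j|$. ∎

**Lemma 2.2** *Let $Q(u,v)=\dfrac{|u|}{|v|}\,g(\langle\hat u,\hat v\rangle)$ with $g$ smooth. If $Q(u,v)>0$ and $\hat u\ne-\hat v$, then the pairs $(\hat u,\widehat{\nabla_uQ})$ and $(\hat v,-\widehat{\nabla_vQ})$ are at distance $|\hat u-\hat v|$.*

**Proof.** Put $c=\langle\hat u,\hat v\rangle$ and $\lambda=g'(c)/g(c)$. Then

$$|u|\nabla_u\log Q=\hat u+\lambda(\hat v-c\hat u),\qquad-|v|\nabla_v\log Q=\hat v+\lambda(c\hat v-\hat u).$$

Both vectors are nonzero, and they coincide if $\hat u=\hat v$. Otherwise, the rotation of $\mathrm{span}\{\hat u,\hat v\}$ that takes $\hat u$ to $\hat v$ takes the first vector to the second. It moves every unit vector of that plane by $|\hat u-\hat v|$. ∎

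## 3 A theorem of the alternative

**Theorem 3.1** *For a compact set $Z\subset S\times S$, exactly one of the following holds:*

(i) *there is a gauge $P$ with $\mathcal G(P)\cap Z=\emptyset$;*

(ii) *there is an obstacle $K$ with $\Gamma(K)\subset Z$.*

*In case (i), $P$ can be chosen upper regular.*

**Proof.** A gauge $P$ attains its minimum on an obstacle $K$, and $0\in\partial P(u)+N_K(u)$ at a minimizer. Therefore

$$\mathcal G(P)\cap\Gamma(K)\ne\emptyset\quad\text{for all }P\text{ and }K, \tag{3.1}$$

and (i) and (ii) exclude each other.

If $Z=\emptyset$, the Euclidean norm satisfies (i). Otherwise put $h=\mathrm{dist}_Z$, so that $0\le h\le2$.

*Step 1: a largest approximate obstacle.* For $\delta>0$, let $\mathcal K_\delta$ be the family of closed sets $K\subset\{|u|\ge1\}$ such that

$$h(\hat u,-\hat\nu)\le\delta(|u|-1) \tag{3.2}$$

for every nonzero proximal normal $\nu$ to $K$ at every $u\in K$. The family contains $\{|u|\ge\rho\}$, where $\rho=1+2/\delta$.

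It is closed under finite unions, because a proximal normal to a union is a proximal normal to each member containing the base point. Let $K_\delta$ be the closure of the union of all members. By separability, $K_\delta$ is the limit of an increasing sequence of members. Lemma 2.1 gives $K_\delta\in\mathcal K_\delta$.

*Step 2: suppose that $K_\delta$ meets $S$ for every $\delta$.* Along some sequence $\delta\downarrow0$, the sets $K_\delta$ converge to a closed set $K$ with $\mathrm{dist}_K(0)=1$. By Lemma 2.1 and (3.2), $h=0$ on $\Gamma(K)$. Thus (ii) holds.

*Step 3: suppose that some $K_\delta$ misses $S$.* Write $\mathrm{dist}_{K_\delta}(0)=1+\gamma$ with $\gamma>0$, and let $U=\mathrm{cl}(\mathbb Y\setminus K_\delta)$. This set lies between the closed balls about $0$ of radii $1+\gamma$ and $\rho$. We claim that

$$h(\hat v,\hat\nu)\ge\delta\gamma \tag{3.3}$$

for every nonzero proximal normal $\nu$ to $U$ at a point $v$.

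Choose a closed ball $B$ with center $p=v+r\hat\nu$ and radius $r$ such that $B\cap U=\{v\}$. Then $B\subset K_\delta$, so $|v|\ge1+\gamma$. For $0<s<\gamma$, let $B_s$ be the concentric closed ball of radius $r+s$, and put $K'=K_\delta\cup B_s$. This set lies in $\{|u|\ge1\}$. It is strictly larger than $K_\delta$, since $v$ is a limit of points outside $K_\delta$.

At points of $K_\delta$, the set $K'$ inherits (3.2). Its other points $u$ lie in $U\cap B_s$, which shrinks to $\{v\}$ as $s\downarrow0$. A nonzero proximal normal to $K'$ at such a point is a positive multiple of $u-p$. The corresponding pair in (3.2) therefore tends to $(\hat v,\hat\nu)$.

If (3.3) failed, we would have $h(\hat v,\hat\nu)<\delta(|v|-1)$. Then $K'\in\mathcal K_\delta$ for small $s$, contrary to the maximality of $K_\delta$. This proves (3.3).

*Step 4: the gauge.* Take $k$ so large that $\sqrt{2\rho/k}<\min\{1,\delta\gamma\}$, and define

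$$Q(u,v)=\frac{(1+k)|u|-k\langle u,\hat v\rangle}{|v|},\qquad P(u)=\min\{Q(u,v)\mid v\in U,\ |v|\ge1\}.$$

Then $P$ is Lipschitzian and positively homogeneous, and $|u|/\rho\le P(u)\le|u|$.

Let $u\ne0$. A Fréchet subgradient of $P$ at $u$ equals $\nabla_uQ(u,v)$ for any minimizer $v$. Passing to limits, every $\xi\in\partial P(u)$ equals $\nabla_uQ(u,v)$ for some minimizer $v$. Since $P\le Q(\cdot,v)$, the gauge is upper regular.

Comparing $v$ with $(1+\gamma)\hat v$ shows that $|v|>1$. So $v$ is a local minimizer of $Q(u,\cdot)$ on $U$, and $-\nabla_vQ(u,v)$ is a proximal normal to $U$ at $v$. Moreover, $Q(u,v)\le|u|$ gives $k(1-\langle\hat u,\hat v\rangle)\le\rho$, that is, $|\hat u-\hat v|\le\sqrt{2\rho/k}$. By Lemma 2.2 and (3.3),

$$h(\hat u,\hat\xi)\ge\delta\gamma-\sqrt{2\rho/k}>0 .$$

Thus (i) holds. ∎

For the KKT condition we shall need obstacles that are nearly conical at infinity.

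**Lemma 3.1** *Let $K$ be an obstacle and $0<\sigma<1$. There is an obstacle $K'$ such that $\Gamma(K')$ lies within distance $\sigma$ of $\Gamma(K)$ and*

$$\langle\hat u,\hat\nu\rangle\to0\quad\text{as }|u|\to\infty,\text{ uniformly for }0\ne\nu\in N_{K'}(u). \tag{3.4}$$

**Proof.** Put $c_0=1-\sigma^2/2$, $Q(u,v)=(\langle u,\hat v\rangle-c_0|u|)/|v|$, and

$$K'=\{u\mid Q(u,v)\ge1\text{ for some }v\in K\}.$$

The inequality $Q(u,v)\ge1$ forces $|v|\le|u|$ and $|\hat u-\hat v|<\sigma$. It follows that $K'$ is an obstacle.

Let $\nu\neq0$ be a proximal normal to $K'$ at $u$. Since $u$ is not an interior point, $Q(u,\cdot)\le1$ on $K$, with equality at some $v$. Hence $\nabla_vQ(u,v)$ is normal to $K$ at $v$. Since $K'\supset\{Q(\cdot,v)\ge1\}$, the vector $-\nu$ is a positive multiple of $\nabla_uQ(u,v)$. Lemma 2.2 gives the first assertion. We also obtain

$$|\langle\hat u,\hat\nu\rangle|\le\frac{\langle\hat u,\hat v\rangle-c_0}{1-c_0}.$$

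Suppose that (3.4) fails. Then there are such points $(u^k,v^k)$ with $|u^k|\to\infty$, $\{\hat u^k\}$ convergent, and $\langle\hat u^k,\hat v^k\rangle-c_0\ge\gamma>0$. For a fixed large $j$ and all $k\ge j$,

$$1\ge Q(u^k,v^j)\ge\frac{\gamma|u^k|}{2|v^j|},$$

which is impossible. ∎

## 4 Enhanced Fritz John condition

For a gauge $P$, put $d_P(z)=\min_{y\in\Lambda}P(z-y)$. This function is Lipschitzian and lies between two positive multiples of $\mathrm{dist}_\Lambda$.

**Lemma 4.1** *Let $P$ be an upper regular gauge, let $\psi_k:\mathbb R\to\mathbb R$ be differentiable and nondecreasing, and let $0<\epsilon_k\to0$. Suppose that the points $x^k\in\Omega\setminus\mathcal X$ tend to $x^*$, and that $x^k$ is a local minimizer on $\Omega$ of*

$$d_P\circ F+\psi_k\circ f+\epsilon_k\|\cdot-x^k\|.$$

*Then $\{x^k\}$ is part of a multiplier sequence with $(\hat u^k,\eta^k)\in\mathcal G(P)$ and $P(u^k)=d_P(F(x^k))$. If $\psi_k=0$, then $r_k=0$.*

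**Proof.** Let $y^k$ attain $d_P(F(x^k))$. Then $y^k\to F(x^*)$. Choose $\xi^k\in\partial P(u^k)$. For $y\in\Lambda$, upper regularity gives

$$P(u^k)\le P(F(x^k)-y)\le P(u^k)-\langle\xi^k,y-y^k\rangle+o(|y-y^k|),$$

so $\xi^k\in N_\Lambda(y^k)$. It also gives

$$d_P(F(x))\le P(F(x)-y^k)\le d_P(F(x^k))+\langle\xi^k,F(x)-F(x^k)\rangle+o(\|x-x^k\|).$$

Set $\eta^k=\xi^k/|\xi^k|$, $r_k=\psi_k'(f(x^k))/|\xi^k|$ and $\epsilon_k'=2\epsilon_k/|\xi^k|$. Then $\epsilon_k'\to0$, and $x^k$ is a local minimizer on $\Omega$ of

$$r_kf+\langle\eta^k,F\rangle+\epsilon'_k\|\cdot-x^k\|.$$

For large $k$, the Lipschitz constant of this function is less than $(1+r_k)\kappa$. Exact penalization and the sum rule give (2.1). ∎

The next theorem produces a whole family of FJ pairs. Its second part shows that no further pairs can be guaranteed.

**Theorem 4.1** (a) *Let $x^*$ be a local minimizer of (MPGC) that is not a local minimizer of $f$ on $\Omega$. Then $\mathcal F\supset\Gamma(K)$ for some obstacle $K$.*

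(b) *For every obstacle $K$ there is a problem as in (a) with $\mathcal F=\Gamma(K)$. In it, $\mathbb X=\mathbb R\times\mathbb Y$, $\Lambda=\{0\}$, and $f$ and $F$ are linear.*

**Proof.** (a) By Theorem 3.1, it suffices to show that $\mathcal F$ meets $\mathcal G(P)$ for every upper regular gauge $P$. As in [8], we use Ekeland's principle.

Let $C$ be the intersection of $\Omega$ with a closed ball about $x^*$ on which the data are Lipschitzian and $x^*$ is optimal. Choose $\tilde x^k\to x^*$ in $C$ with $a_k:=f(x^*)-f(\tilde x^k)>0$. Then $b_k:=d_P(F(\tilde x^k))$ is positive and tends to $0$. Put

$$\psi_k(t)=2b_ka_k^{-2}\max\{t-f(\tilde x^k),0\}^2,\qquad\Phi_k=d_P\circ F+\psi_k\circ f .$$

Apply Ekeland's principle on $C$ at $\tilde x^k$ with $\epsilon_k=\sqrt{b_k}$. The resulting points satisfy $\|x^k-\tilde x^k\|\le\epsilon_k$ and $\Phi_k(x^k)\le b_k$. The last inequality implies $f(x^k)<f(x^*)$, so $x^k\notin\mathcal X$. Lemma 4.1 applies, and any cluster point of $(\hat u^k,\eta^k)$ lies in $\mathcal F\cap\mathcal G(P)$.

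(b) Take $x^*=0$ and

$$f(t,u)=-t,\qquad F(t,u)=u,\qquad\Omega=\mathrm{cl}\{(t,u)\mid t>0,\ u\in t^2K\}.$$

The origin is the only feasible point, and it is not a local minimizer of $f$ on $\Omega$. At points with $t>0$, a change of variables gives

$$N_\Omega(t,u)=\{(-2\langle\nu,u\rangle/t,\ \nu)\mid\nu\in N_K(u/t^2)\}. \tag{4.1}$$

If $f(x^k)<0$, then $t_k>0$, and the second component of (2.1) gives $\mathrm{dist}(-\eta^k,N_K(u^k/t_k^2))\to0$. Hence $\mathcal F\subset\Gamma(K)$.

Conversely, let $\nu\in N_K(v)\cap S$ and $t_k\downarrow0$. Take $x^k=(t_k,t_k^2v)$, $r_k=0$ and $\eta^k=-\nu$. Here $\partial\,\mathrm{dist}_\Omega$ is the intersection of $N_\Omega$ with the unit ball, and $\kappa>1$. So (4.1) gives (2.1), and $(\hat v,-\nu)\in\mathcal F$. Since $\mathcal F$ is closed, $\Gamma(K)\subset\mathcal F$. ∎

In the situation of part (a), (3.1) shows that $\mathcal F$ meets $\mathcal G(P)$ for every gauge $P$. For the Euclidean norm, $\mathcal G(P)$ is the diagonal of $S\times S$. This case gives (2.2) together with (1.1), as in [8, Theorem 3.1].

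## 5 Error bound and weakest constraint qualification

**Definition 5.1** The point $x^*$ is *gauge-normal* if $\mathcal A\cap\mathcal G(P)=\emptyset$ for some gauge $P$. By Theorem 3.1, this holds exactly when $\mathcal A$ contains no set $\Gamma(K)$.

An abnormal pair on the diagonal gives an abnormal multiplier satisfying (1.1). So quasinormality implies gauge-normality with the Euclidean norm. Directional quasinormality as defined in [3] does too, because $|u^k|=o(\|x^k-x^*\|)$. If either condition holds after a linear change of coordinates in $\mathbb Y$, then $x^*$ is gauge-normal with an ellipsoidal norm.

**Theorem 5.1** *If $x^*$ is gauge-normal, then the local error bound holds. If $x^*$ is also a local minimizer, then the KKT condition holds.*

**Proof.** By Theorem 3.1, we may assume that $\mathcal A\cap\mathcal G(P)=\emptyset$ with $P$ upper regular. Suppose that the error bound fails. Then there are $\tilde x^k\to x^*$ in $\Omega$ with $\mathrm{dist}_{\mathcal X}(\tilde x^k)>k\,d_P(F(\tilde x^k))$.

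Let $C$ be the intersection of $\Omega$ with a small closed ball about $x^*$. Ekeland's principle with $\epsilon=1/k$ gives points $x^k\in C$ with $\|x^k-\tilde x^k\|<\mathrm{dist}_{\mathcal X}(\tilde x^k)$ and

$$d_P(F(x))\ge d_P(F(x^k))-\|x-x^k\|/k\qquad\forall x\in C. \tag{5.1}$$

Thus $x^k\notin\mathcal X$ and $x^k\to x^*$. Taking $x=x^*$ gives $d_P(F(x^k))\le\|x^k-x^*\|/k$. Lemma 4.1 with $\psi_k=0$ now produces a pair in $\mathcal A\cap\mathcal G(P)$, a contradiction.

Whenever the error bound holds, a local minimizer of (MPGC) is a local minimizer of $f+c\,\mathrm{dist}_\Lambda\circ F$ on $\Omega$ for large $c$. Exact penalization and the sum and chain rules then give the KKT condition. ∎

**Lemma 5.1** *Let $K$ be an obstacle. Take $\mathbb X=\mathbb R\times\mathbb Y$, $x^*=0$, $f(t,u)=-t$, $F(t,u)=u$, $\Lambda=\{0\}$ and*

$$\Omega=\{0\}\cup\{(t,u)\mid t>0,\ u\in t^2K,\ |u|\le t\}.$$

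*Then $\mathcal X=\{0\}$, $\mathcal A\subset\Gamma(K)$, and the local error bound fails. If $K$ satisfies (3.4), the KKT condition also fails.*

**Proof.** The set $\Omega$ is closed, and $\mathcal X=\{0\}$ because $0\notin K$. For $v\in K$ and small $t>0$, the points $(t,t^2v)$ lie in $\Omega$, and they violate the error bound.

Along a sequence defining an abnormal pair, we eventually have $|u^k|<t_k$. Formula (4.1) applies there, so $\mathcal A\subset\Gamma(K)$ as before.

Now assume (3.4). The KKT condition requires a vector $(1,-\eta)\in N_\Omega(0)$. We show that all vectors of $N_\Omega(0)$ have nonpositive first coordinate. For proximal normals at $0$, this follows from the curve $(t,t^2v)$.

Let $(t,u)\in\Omega$ with $t>0$, and let $(\tau,\nu)\neq0$ belong to the right side of (4.1). Then

$$|\tau|=2|\nu|\,|\langle\hat\nu,\hat u\rangle|\,|u|/t .$$

If $|u|\le t^{3/2}$, then $|u|/t\le\sqrt t$. Otherwise $|u|/t^2>t^{-1/2}$, so (3.4) applies, while $|u|/t\le1$. In both cases $|\tau|\le\omega(t)|\nu|$, where $\omega(t)\to0$ as $t\downarrow0$.

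The normals to the constraint $|u|\le t$ have the form $\mu(-1,\hat u)$ with $\mu\ge0$. When $\omega(t)<1$, none of them equals $-(\tau,\nu)$. By the intersection rule [16, Theorem 6.42], every normal to $\Omega$ at $(t,u)$ has the form $(\tau-\mu,\ \nu+\mu\hat u)$ with $|\tau|\le\omega(t)|\nu|$. If $\tau-\mu>0$, then $\mu<\omega(t)|\nu|$, and hence

$$\tau-\mu\le\frac{\omega(t)}{1-\omega(t)}\,|\nu+\mu\hat u|.$$

Letting $t\downarrow0$ completes the proof. ∎

We can now show that gauge-normality is the weakest condition that guarantees an error bound by excluding abnormal pairs.

**Theorem 5.2** *Let $Z\subset S\times S$ be compact. The local error bound holds for every constraint system with $\mathcal A\subset Z$ if and only if $Z\cap\mathcal G(P)=\emptyset$ for some gauge $P$.*

**Proof.** Sufficiency is Theorem 5.1. If there is no such gauge, Theorem 3.1 gives an obstacle with $\Gamma(K)\subset Z$, and Lemma 5.1 gives a counterexample. ∎

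The next example shows that nonconvex gauges are needed, even when $F$ is linear and $\Omega=\mathbb X$.

**Example 5.1** Let $Q$ be a nonconvex gauge on $\mathbb R^2$, smooth away from $0$. Let $\gamma(\alpha)$ be the point with polar angle $\alpha$ at which $Q=1$. For $M>0$, put

$$H(s)=|s|\,\gamma(M\,\mathrm{sign}(s)\log|s|),\qquad H(0)=0 .$$

Then $H'$ is bounded, $Q(H(s))=|s|$, and $H(\lambda s)=\lambda H(s)$ for $\lambda=e^{-2\pi/M}$. Take $\Omega=\mathbb X=\mathbb R^2$, $\mathbb Y=\mathbb R\times\mathbb R^2$, $x^*=0$ and

$$F(t,z)=(t,0),\qquad\Lambda=\{(s,-H(s))\mid s\in\mathbb R\}.$$

The residuals are $(t-s,H(s))$. For $s\ne0$, the normals to $\Lambda$ are the vectors $(\langle\zeta,H'(s)\rangle,\zeta)$.

*The origin is gauge-normal.* Let $P_0(w,v)=|w|+Q(v)$, and suppose that $(\theta,\eta)\in\mathcal A\cap\mathcal G(P_0)$. Condition (2.1) forces $\eta=(0,\zeta)$. Hence $\theta=(0,v)$, and $\zeta$ is a positive multiple of $\nabla Q(v)$. Along the defining sequence, $\widehat{H(s_k)}\to v$ and $\langle\zeta,H'(s_k)\rangle\to0$. This contradicts $\langle\nabla Q(H(s)),H'(s)\rangle=\pm1$.

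*No convex gauge works when $M$ is large.* Suppose that $\mathcal A\cap\mathcal G(P)=\emptyset$, and put $\bar P(v)=\min_wP(w,v)$. If $\bar P\circ H$ had a local minimizer $s\neq0$, the chain rule would give $w$ and $(0,\zeta)\in\partial P(w,H(s))$ with $\zeta\perp H'(s)$. The sequences

$$s_k=\lambda^ks,\qquad t_k=\lambda^k(s+w)+\lambda^{2k},\qquad z_k=1/k$$

would then put the corresponding pair in $\mathcal A$, a contradiction.

Since $\bar P\circ H$ tends to infinity with $|s|$, it is therefore nondecreasing in $|s|$ on each half-line. This means that $\log\bar P\circ\gamma$ is $1/M$-Lipschitzian. So $\bar P/Q$ varies by a factor of at most $e^{\pi/M}$. For large $M$, $\bar P$ is not convex, and neither is $P$.

In particular, quasinormality and directional quasinormality fail in every basis.

## 6 Classification of rules

Recall that a rule is a closed set $R\subset S\times S$. In the following theorem, $\mathbb Y$ is fixed and all other data vary.

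**Theorem 6.1** *For a rule $R$, the following are equivalent.*

(a) *$\mathcal F\cap R\ne\emptyset$ at every local minimizer of every (MPGC) that is not a local minimizer of $f$ on $\Omega$.*

(b) *For every constraint system, $\mathcal A\cap R=\emptyset$ implies the local error bound.*

(c) *At every local minimizer of every (MPGC), $\mathcal A\cap R=\emptyset$ implies the KKT condition.*

(d) *$R\cap\Gamma(K)\ne\emptyset$ for every obstacle $K$.*

(e) *Every neighborhood of $R$ contains $\mathcal G(P)$ for some gauge $P$.*

*The equivalence persists if (a)–(c) are restricted to $\mathbb X=\mathbb R\times\mathbb Y$, $\Lambda=\{0\}$ and linear $f$ and $F$.*

**Proof.** Theorem 4.1 shows that (a) and (d) are equivalent.

Assume (d). The complement of an open neighborhood of $R$ is compact and contains no $\Gamma(K)$, so Theorem 3.1 gives (e). If (d) fails for $K$, then the complement of $\Gamma(K)$ is a neighborhood of $R$, and (e) fails by (3.1).

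If (d) holds and $\mathcal A\cap R=\emptyset$, then $\mathcal A$ contains no $\Gamma(K)$. Theorem 5.1 gives (b). The last paragraph of its proof shows that (b) implies (c).

Finally, suppose that $R\cap\Gamma(K)=\emptyset$. By Lemma 3.1 with small $\sigma$, we may assume that $K$ satisfies (3.4). The problem of Lemma 5.1 then violates (c). All counterexamples used lie in the restricted class. ∎

We call $R$ *valid* if it satisfies these conditions.

**Remark 6.1** The definitions of quasinormality in [3, 8] require stationarity only at $x^*$. Let $\mathcal A'\supset\mathcal A$ be defined like $\mathcal A$, but with (2.1) replaced by (2.2) for $r=0$ and $\eta^*=\lim\eta^k$. Statement (b) with $\mathcal A'$ in place of $\mathcal A$ is still equivalent to validity.

One direction follows from the inclusion. For the other, let $K$ be an obstacle, $e\in S$ and $t_j=2^{-j}$. Take $\mathbb X=\mathbb R$, $x^*=0$, $\Omega=\{0,t_1,t_2,\dots\}$, $F(t)=te$ and

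$$\Lambda=\{0\}\cup\bigcup_j\{t_je-u\mid u\in t_j^2K,\ |u|\le t_j/4\}.$$

The error bound fails because $\mathcal X=\{0\}$ and $\mathrm{dist}_\Lambda(F(t_j))=O(t_j^2)$. Within the open ball of radius $t_j/4$ about $F(t_j)$, the set $\Lambda$ coincides with $t_je-t_j^2K$. Hence $\mathcal A'\subset\Gamma(K)$.

For rules given by bilinear inequalities, validity becomes a spectral condition. We use the theorem of Berger and Wang [4] in the following form. If all finite products from a bounded set of matrices have spectral radius at most one, then for each $\epsilon>0$ the $n$-fold products have norm $O(e^{\epsilon n})$.

**Corollary 6.1** *Let $\mathcal M$ be a nonempty finite set of linear maps on $\mathbb Y$. The rule*

$$R=\{(\theta,\eta)\mid\langle\eta,M\theta\rangle\le0\ \ \forall M\in\mathcal M\}$$

*is valid if and only if every product $T=e^{t_nM_n}\cdots e^{t_1M_1}$, with $t_i\ge0$ and $M_i\in\mathcal M$, has spectral radius at most one.*

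**Proof.** Assume the spectral condition, and write $t=\sum t_i$. Apply the Berger–Wang theorem to the products with $t=1$. It follows that $\|T\|=O(e^{\epsilon t})$ for each $\epsilon>0$. As in Rota and Strang [17], the supremum over all products

$$P_\epsilon(u)=\sup e^{-\epsilon t}|Tu|$$

is a norm, and $P_\epsilon(e^{sM}u)\le e^{\epsilon s}P_\epsilon(u)$ for $s\geq0$.

For $\theta\in S$ and $\xi\in\partial P_\epsilon(\theta)$, this gives $\langle\xi,e^{sM}\theta\rangle\le e^{\epsilon s}\langle\xi,\theta\rangle$. Differentiating at $s=0$ yields $\langle\hat\xi,M\theta\rangle\le\epsilon$. Condition (e) follows by compactness.

Conversely, suppose that some product $T$, of total time $\tau$, has spectral radius greater than one. Let $M(t)$ be the corresponding right continuous, $\tau$-periodic, piecewise constant function. Let $\Phi(s,t)$ be the evolution operator of $\dot u=M(t)u$.

Choose $a>0$ such that $e^{a\tau}$ is below the spectral radius of $T$ and is not the modulus of an eigenvalue. Let $\Pi_t^+$ and $\Pi_t^-$ be the spectral projections of $\Phi(t+\tau,t)$ for the eigenvalues of modulus above and below $e^{a\tau}$. Define

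$$q_t(u)=\int_{-\infty}^te^{2a(t-s)}|\Phi(s,t)\Pi_t^+u|^2\,ds-\int_t^\infty e^{2a(t-s)}|\Phi(s,t)\Pi_t^-u|^2\,ds .$$

These quadratic forms are periodic, continuous and right differentiable in $t$. Differentiating along a solution gives

$$\partial_t^+q_t(u)+\langle\nabla q_t(u),M(t)u\rangle=2a\,q_t(u)+|\Pi_t^+u|^2+|\Pi_t^-u|^2. \tag{6.1}$$

Since $\Pi_t^+\ne0$, the set $K=\{u\mid\max_tq_t(u)\ge1\}$ is an obstacle. Let $\nu\ne0$ be a proximal normal to $K$ at $u$, and let $t$ attain the maximum. Then $q_t(u)=1$, $\partial_t^+q_t(u)\le0$, and $-\nu$ is a positive multiple of $\nabla q_t(u)$.

By (6.1), $\langle\nabla q_t(u),M(t)u\rangle\ge|u|^2/2$. Since $|\nabla q_t(u)|\le C|u|$ for a constant $C$, we obtain $\langle-\hat\nu,M(t)\hat u\rangle\ge1/(2C)$. Thus $\Gamma(K)\cap R=\emptyset$. ∎

We now return to the dependence on the basis. For any basis, let $\Pi_i$ be the projection onto its $i$th vector along the others. The *weak sign rule* of the basis is $\langle\eta,\Pi_i\theta\rangle\ge0$ for all $i$. It is the limiting form of (1.1). The maps $I-\Pi_i$ are the *coordinate deletions* of the basis.

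**Corollary 6.2** *The intersection of the weak sign rules of finitely many bases is valid if and only if every product of their coordinate deletions has spectral radius at most one.*

**Proof.** Apply Corollary 6.1 to the maps $-\Pi$, noting that

$$e^{-t\Pi}=e^{-t}I+(1-e^{-t})(I-\Pi).$$

Necessity follows by letting $t\to\infty$. For sufficiency, an $n$-fold product of these exponentials is a convex combination of products of at most $n$ deletions. By the Berger–Wang theorem its norm is $O(e^{\epsilon n})$ for every $\epsilon>0$. Applying this to powers shows that its spectral radius is at most one. ∎

The condition holds for bases that are orthogonal in a common inner product. It fails for the standard basis of $\mathbb R^2$ together with $\{(1,2),(2,1)\}$, because two deletions send $(1,0)$ to $(4/3,2/3)$ and then to $(4/3,0)$.

## 7 Rules for the Clarke subdifferential

We finally show that the classification changes for systems of equations when the Clarke subdifferential $\partial^c$ is used. In this section $\Omega=\mathbb X$ and $\Lambda=\{0\}$. Let $\mathcal A^c$ be defined like $\mathcal A$, with $\partial^c$ in place of $\partial^a$.

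Let $W(\theta,\omega)=q(\omega)+g(\theta,\omega)$ on $S\times\mathbb R^n$. Here $q$ is a nondegenerate quadratic form, and $g$ is smooth with $g$ and $\nabla_\omega g$ bounded. Identify a tangent vector $p$ to $S$ at $\theta$ with the pair $(\theta,\widehat{\theta+p})$, and define the rule

$$R_W=\{(\theta,\nabla_\theta W(\theta,\omega))\mid\nabla_\omega W(\theta,\omega)=0\}.$$

Under this identification, the diagonal is the zero section of $T^*S$. By the theorem of Laudenbach and Sikorav [18], every image of the zero section under a Hamiltonian isotopy has the form $R_W$.

We use the following minimax principle [15]. Let $\Psi$ be locally Lipschitzian on a Banach space, and let $D$ be a finite dimensional closed ball. Let $c$ be the infimum of $\max_D\Psi\circ\gamma$ over continuous maps $\gamma$ with prescribed boundary values. If $c$ is finite and exceeds the maximum of $\Psi$ over those boundary values, then there are points where both $|\Psi-c|$ and $\mathrm{dist}(0,\partial^c\Psi)$ are arbitrarily small. When $D$ is a point, this follows from Ekeland's principle.

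**Theorem 7.1** *Let $\Omega=\mathbb X$ and $\Lambda=\{0\}$. If $\mathcal A^c\cap R_W=\emptyset$, then the local error bound holds. For $\mathbb Y=\mathbb R^2$, some rule $R_W$ is not valid in the sense of section 6.*

**Proof.** Suppose that the error bound fails. Take $x^k$ as in (5.1) with the Euclidean gauge, and put $\rho_k=|F(x^k)|$. Then $0<k\rho_k\le\|x^k-x^*\|$. For $\|z\|\le k/2$, let

$$H_k(z)=F(x^k+\rho_kz)/\rho_k,$$

and extend $H_k$ to $\mathbb X$ by radial retraction. For large $k$ it is Lipschitzian, $|H_k(0)|=1$, and $|H_k|\ge1/2$ by (5.1). Define

$$\Psi_k(z,\omega)=\log|H_k(z)|+W(\widehat{H_k(z)},\omega)+\|z\|/\sqrt k .$$

Let $|g|\le C$. Split $\mathbb R^n=E_-\oplus E_+$ so that $q$ is negative definite on $E_-$ and positive definite on $E_+$. On $\mathbb X\times E_+$ we have $\Psi_k\ge-\log2-C$. Choose a ball $D\subset E_-$ about $0$ so large that $\Psi_k(0,\omega)<-\log2-C$ on its boundary.

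By Brouwer's theorem, every continuous extension to $D$ of the boundary map $\omega\mapsto(0,\omega)$ meets $\mathbb X\times E_+$. The minimax value therefore lies in $[-\log2-C,\ C]$. We obtain $(z^k,\omega^k)$ with

$$\Psi_k(z^k,\omega^k)\le C+1,\qquad\mathrm{dist}(0,\partial^c\Psi_k(z^k,\omega^k))\to0 .$$

Put $\theta^k=\widehat{H_k(z^k)}$. The $\omega$-component gives $\nabla_\omega W(\theta^k,\omega^k)\to0$, so $\{\omega^k\}$ is bounded. The bound on $\Psi_k$ then gives $|H_k(z^k)|=O(1)$ and $\|z^k\|=O(\sqrt k)$. In particular, $\|z^k\|<k/2$ for large $k$.

Let $\bar x^k=x^k+\rho_kz^k$. Then $\bar x^k\to x^*$ and $\|\bar x^k-x^*\|\ge k\rho_k/2$, so $0<|F(\bar x^k)|=o(\|\bar x^k-x^*\|)$. The $z$-component and the chain rule give

$$\mathrm{dist}(0,\partial^c\langle\zeta^k,F\rangle(\bar x^k))\to0,\qquad\zeta^k=\theta^k+\nabla_\theta W(\theta^k,\omega^k).$$

Since $|\zeta^k|\ge1$, any cluster point of $(\theta^k,\hat\zeta^k)$ lies in $\mathcal A^c\cap R_W$. This proves the first assertion.

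For the second, let $\alpha$ be the polar angle and take $W(\alpha,\omega)=-\omega^2/2-2\cos(\omega-\alpha)$. Then

$$R_W=\{(\alpha,p)\mid p=2\sin(\alpha+p)\}.$$

Put $w(\alpha)=|\alpha|-\alpha^2/2$ on $[-\pi,\pi]$, and let $K=\{u\ne0\mid\log|u|+w(\alpha)\ge0\}$. As a function on the circle, $w'$ jumps upward at $0$ and at $\pi$, so $K$ has no nonzero proximal normals there. Therefore

$$\Gamma(K)=\{(\alpha,1-\alpha)\mid0\le\alpha\le\pi\}\cup\{(\alpha,-1-\alpha)\mid-\pi\le\alpha\le0\}.$$

Since $2\sin1>1$, this set misses $R_W$. So $R_W$ violates Theorem 6.1(d). ∎
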